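\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ncl}{N_{\mathrm{cl}}}
\newcommand{\Nq}{N_{\mathrm q}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Exponential Quantum--Classical Separation\\ for Continuous Gibbs Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
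\maketitle

\begin{abstract}
We prove that the quantum advantage for Gibbs sampling on the torus $\T^d$ can be exponential, even on convex classes of potentials. For a class of trigonometric polynomials of degree three in each variable, a polynomial-time quantum algorithm samples every Gibbs state with two gradient queries. Every classical algorithm needs $e^{\Omega(\sqrt d)}$ queries, even when the couplings are independent Gaussians and arbitrary linear functionals of the potential may be queried. The quantum algorithm applies the potential once as a phase, and a fixed Fourier multiplier turns this phase into the Gibbs amplitude. On a second convex class, of Gevrey potentials with barrier amplitude $\alpha\le 2^{d/5}$, the two complexities are $O(1)$ and $\Theta(\alpha)$. This is the largest gap possible; the known gap was $\tilde O(\sqrt\alpha)$ against $\Omega(\alpha)$. In contrast, we show that on every convex class the quantum speedup for global minimization with bounded-precision oracles is at most quadratic.
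\end{abstract}

\tableofcontents

\section{Introduction}

Quantum algorithms for sampling a Gibbs density $p\propto e^{-E}$ on a continuous domain have mostly been obtained by accelerating a diffusion or a Markov chain \cite{CLLWZ,MR,LDCL}. The gain from this approach is a square root of the relaxation time. Olivucci et al.\ \cite{source} recently showed that no classical algorithm can match this gain. On a class of Gevrey potentials on the torus with barrier amplitude $\alpha=e^{\max E-\min E}$, they proved a classical lower bound of $\Omega(\alpha)$ queries and a quantum upper bound of $\tilde O(\sqrt\alpha)$, up to factors depending on dimension and smoothness. Their hard instance is a bump hidden in a flat landscape. It is an instance of unstructured search, and it cannot be analytic.

Here we ask how large the advantage can be. Some restriction on the instances is needed, since one can write any oracle problem into the small digits of a potential and place a deep well at its solution. Such a family is defined by a promise that is lost when two instances are averaged. The usual classes of analysis, including that of \cite{source}, are defined by linear constraints and norm bounds and are therefore \emph{convex}. We require that the class be convex and that the quantum algorithm succeed on all of it.

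We prove that a constant number of quantum queries can replace exponentially many classical ones under this requirement. Our first class consists of planar spins with a threefold anisotropy and many weak many-body couplings. Its potentials are entire functions. Two quantum queries suffice, whereas $e^{\Theta(\sqrt d)}$ classical queries are needed (Theorem~\ref{thm:main}). No solution is planted in the hard instances: the couplings are independent Gaussians, and the set of frequencies may be drawn at random too. Our second class is designed to maximize the gap. It lies inside the class of \cite{source}, keeps the classical complexity $\Theta(\alpha)$ in the same oracle model, and has quantum complexity $O(1)$ (Theorem~\ref{thm:max}).

The two-query sampler does not use a Markov chain. If $f$ is a sum of many small Fourier modes, then the expansions of $e^{if/2}$ and $e^{f/2}$ agree, up to normalization and a factor $i^j$ on the products of $j$ modes. When $j$ can be read from the total frequency, a Fourier multiplier removes this factor. The use of codes to keep sums of frequencies distinct comes from Regev's reduction \cite{Regev}, the separation of Yamakawa and Zhandry \cite{YZ}, and decoded quantum interferometry \cite{DQI}. The last of these has been developed into Gibbs samplers \cite{HDQI,ZSSJ,PQG}, which take the individual terms of the Hamiltonian as input and run a decoder; whether they outperform classical samplers is posed as a question in \cite{ZSSJ}. Our algorithm sees only the total potential, and it needs only the number of modes in a product, which is a matrix rank. Its circuit has the shape of depth-one QAOA \cite{QAOA}, where approximately thermal outputs were observed in \cite{DPG}.

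The lower bound for Gaussian couplings cannot use locality, because an analytic potential has no flat region. We use instead that a low-dimensional space of linear measurements is correlated with the energies of only a few wells. The resulting bound covers derivatives, Fourier coefficients and convolutions alike. For the second class we use Fourier sampling \cite{AC}, with hard instances adapted from the randomly transformed bent functions of Girish and Servedio \cite{GS}. Superpolynomial oracle separations are also known for search \cite{YZ}, for approximate discrete optimization \cite{Kramer}, and for continuous minimization \cite{LWWZ}. They use polynomially many quantum queries, and the objectives in \cite{LWWZ} are compiled from a promise problem on graphs.

Finally, we show that sampling is essential to these separations. On \emph{every} convex class, a quantum algorithm for global minimization with a bounded-precision oracle can be matched classically with quadratically more queries (Theorem~\ref{thm:min}). Convexity thus plays the role for minimization that totality plays for Boolean functions \cite{BBCMW}. The proof combines the hybrid argument \cite{BBBV} with the information-theoretic analysis of bandit problems \cite{RV,BDKP}.

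Section~\ref{sec:statement} states the three theorems. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the quantum algorithms and the classical lower bounds. Section~\ref{sec:sep} combines them and treats minimization. The constructions of spectra and two estimates are deferred to the appendices.

\section{Statement of the Main Results}\label{sec:statement}

\paragraph{Setting.}
Let $\T^d=\R^d/(2\pi\mathbb Z)^d$. We absorb the inverse temperature into the potential and write $p_E=e^{-E}/Z$ and $\osc E=\max E-\min E$. Following \cite{source}, a potential belongs to $\mathscr W^s(\alpha,\xi,\rho)$ if
\[
\osc E\le\log\alpha,\qquad |\partial^aE|\le \xi\,(a!)^s\rho^{-\|a\|_1}\quad\text{for all multi-indices }a\ne0 .
\]
A quantum sampler calls $O_{\nabla E}:\ket x\ket b\mapsto\ket x\ket{b\oplus\nabla E(x)}$ and its inverse. We consider two kinds of classical oracle. A \emph{local} oracle, as in \cite{source}, returns any data determined by $p_E$ on an arbitrarily small neighbourhood of the query point. A \emph{linear} oracle returns $\ell(E)$ exactly, for any real linear functional $\ell$ that the algorithm chooses. Classical algorithms are randomized and adaptive, and their computation is unrestricted.

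We write $\Nq$ and $\Ncl$ for the least number of queries that achieves total variation error $\eps$ on every member of a class. Quantum registers hold real numbers to $\poly(d,\log\frac1\eps)$ bits, and outputs are spread uniformly over the corresponding grid cell. The potentials we sample have first and second derivatives bounded by $\poly(d)$, so the rounding errors are negligible and we do not track them.

\paragraph{Instance class.}
For large $d$ put
\[
m=\lfloor\sqrt{d/500}\rfloor,\qquad D=3^m,\qquad n=110m,\qquad \zeta=e^{2\pi i/3}.
\]
We identify $\{-1,0,1\}$ with $\F_3$.

\begin{defn}[Admissible spectrum]
A set $S\subset\{1\}\times\{-1,0,1\}^{d-1}$ of size $D$ is admissible if
\begin{enumerate}
\item[(S1)] any $4n$ of its elements are linearly independent over $\F_3$;
\item[(S2)] $\bigl|\sum_{\omega\in S}\zeta^{\omega\cdot z}\bigr|\le d\sqrt D$ for every nonzero $z\in\F_3^d$ with $z_1=0$.
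\end{enumerate}
\end{defn}

The spectrum is known to all algorithms, and the couplings $c\in\mathbb C^S$ are unknown. Define
\[
V(x)=-d^3\sum_{j=1}^d\cos 3x_j,\qquad f(x)=2\operatorname{Re}\sum_{\omega\in S}c_\omega e^{i\omega\cdot x},\qquad \sigma^2=2\sum_{\omega\in S}|c_\omega|^2,
\]
and let $q\propto e^{-V}$ be the product density of the uncoupled spins.

\begin{defn}[Weakly coupled class]\label{def:class}
The class $\mathscr P_S$ consists of the potentials $E=V-f$ with
\[
\sigma^2\le m,\qquad \max_\omega|c_\omega|\le D^{-1/3},\qquad \int e^{2|f|}q\le e^{2m}.
\]
\end{defn}

Each condition defines a norm ball in $c$, so the class is convex. The third is an averaged bound on the barrier amplitude of $f$, and it holds whenever $\|f\|_\infty\le m$.

The class is analytic with polynomial constants. By Bernstein's inequality, $|f|\ge\|f\|_\infty/2$ on some cube of side $1/d$. Since $q\ge(2\pi)^{-d}e^{-2d^4}$, the third condition forces $\|f\|_\infty\le3d^4$, and so $\|E\|_\infty\le4d^4$. A second use of Bernstein's inequality gives $\mathscr P_S\subset\mathscr W^1(e^{8d^4},4d^4,1/3)$.

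The \emph{Gaussian potential} is $E_g=V-f$, where $g$ is a standard Gaussian vector in $\R^{2D}$ and
\begin{equation}\label{eq:gauss}
f(x)=\tau\langle g,v_x\rangle,\qquad v_x=D^{-1/2}(\cos\omega\cdot x,\ \sin\omega\cdot x)_{\omega\in S},\qquad \tau^2=m/2 .
\end{equation}
Each $v_x$ is a unit vector, so $\tau$ is the inverse temperature of a random field of unit variance.

\paragraph{The main result.}
\begin{thm}[Two-query separation]\label{thm:main}
Let $d$ be sufficiently large and let $S$ be admissible.
\begin{enumerate}
\item[(i)] A quantum algorithm with two gradient queries samples $p_E$, for every $E\in\mathscr P_S$, with total variation error $e^{-\Omega(\sqrt d)}$.
\item[(ii)] The Gaussian potential lies in $\mathscr P_S$ with probability $1-e^{-\Omega(\sqrt d)}$. If a classical algorithm makes at most $e^{m/5}$ linear queries to $E_g$, then its output law $\hat p_g$ satisfies
\[
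\Ex_g\,\TV(\hat p_g,p_{E_g})\ge1-e^{-\Omega(\sqrt d)} .
\]
\end{enumerate}
A uniformly random spectrum is admissible with probability $1-e^{-\Omega(d)}$. There is an explicit admissible spectrum for which the algorithm in (i) uses $\poly(d)$ gates.
\end{thm}

\begin{rmk}
The value of $E$ and its derivatives up to order $k$ at one point amount to at most $(d+1)^k$ linear queries. Conversely, $2D$ suitable values of $E$ determine $c$. Hence, for every fixed order $k$ and fixed $\eps\in(0,1)$, we have $\Nq\le2$ and $\Ncl=e^{\Theta(\sqrt d)}$. Neither algorithm is given $Z$ in Theorem~\ref{thm:main}.
\end{rmk}

\paragraph{The largest separation.}
If $\osc E\le\log\alpha$, then $p_E$ is at most $\alpha$ times the uniform density. Rejection sampling therefore needs only $O(\alpha\log\frac1\eps)$ evaluations of $p_E$, on any class. The next gap is thus optimal in $\alpha$ up to constants.

\begin{thm}[Maximal separation]\label{thm:max}
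Let $s>1$ and $2^{20}\le\alpha\le2^{d/5}$. There is a symmetric convex class $\mathscr F_\alpha\subset\mathscr W^s(\alpha,\frac12,\rho)$, with $1/\rho=O_s(d\log\alpha)$, such that for every $0<\eps\le\frac12$ and every local classical oracle,
\[
\Nq=O\bigl(\log\tfrac1\eps\bigr),\qquad \Ncl\ge2^{-15}\alpha .
\]
The quantum algorithm uses $\poly(d,\log\frac1\eps)$ gates.
\end{thm}

The class in \cite[Theorem~1]{source} has $\xi=\frac12$ and $1/\rho=\Theta(d^{1+s}\alpha^{1/d}\log^s\alpha)$, so it contains $\mathscr F_\alpha$ for large $d$. We make no claim of a superquadratic speedup on that larger class.

\paragraph{Global minimization.}
Let $\mathscr K$ be a convex class. A \emph{bounded-precision oracle} is given by a finite set $Y$ of query points and answers $\phi(E,y)\in\R^k$ that are affine in $E$ and satisfy $\|\phi(E,y)\|\le1$ on $\mathscr K$. A classical query returns $\phi(E,y)$. A quantum query applies
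\[
\sum_{y\in Y}\ket y\langle y|\otimes W(\phi(E,y)),
\]
or its inverse, possibly controlled. Here $W(\cdot)$ is a family of unitaries with $\|W(a)-W(a')\|\le\|a-a'\|$. After normalization, this covers phase oracles and the usual block encodings of $E$ and $\nabla E$. The sampler of \cite{source} accesses the potential only through such a block encoding.

\begin{thm}[Quadratic limit for minimization]\label{thm:min}
Let $\mathscr K$ be any convex class of potentials that are $L$-Lipschitz in the sup metric and have $\osc E\le\Delta$. Suppose a quantum algorithm makes $Q\ge1$ bounded-precision queries and outputs $X$ with $\Ex E(X)\le\min E+\eps$ for every $E\in\mathscr K$. Then, for every $0<\eta\le\Delta$, a classical algorithm achieves $\Ex E(X)\le\min E+\eps+\eta$ on all of $\mathscr K$ with
\[
O\bigl(Q^2\,(\Delta/\eta)^2\,d\log(2+L/\eta)\bigr)
\]
queries.
\end{thm}

\begin{rmk}
Theorem~\ref{thm:min} does not cover the digital oracle $O_{\nabla E}$. The contrast with sampling nevertheless holds within a single model, because the sampler of Theorem~\ref{thm:main} can be run with $2d^4$ calls to the phase oracle $e^{-iE/(4d^4)}$.
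\end{rmk}

\section{Upper Bounds for Quantum Gibbs Sampling}\label{sec:upper}

\subsection{Turning a phase into a Gibbs amplitude}

By (S1), a vector $k\in\F_3^d$ has at most one representation $k=\sum_{\omega\in J}\pm\omega$ with $J\subset S$ and $|J|\le n$. Let $w:\F_3^d\to\mathbb Z$ be any function with $w(k)=|J|$ whenever this representation exists. Define a unitary $U$ on functions of $z\in\F_3^d$ by
\[
U:\ \zeta^{k\cdot z}\longmapsto(-i)^{w(k)}\zeta^{k\cdot z}.
\]
It depends on $S$ and not on the couplings.

\begin{alg}[Two-query Gibbs sampling]\label{alg:main}\leavevmode
\begin{enumerate}
\item Draw $y\sim q$ classically, one coordinate at a time.
\item Prepare $3^{-d/2}\sum_{z\in\F_3^d}e^{\frac i2f(y+2\pi z/3)}\ket z$.
\item Apply $U$, measure $z$, and output $y+2\pi z/3$.
\end{enumerate}
\end{alg}

Every $\omega\in S$ has $\omega_1=1$, so
\[
f(x)=\partial_1f(x-\tfrac\pi2e_1)=(\partial_1V-\partial_1E)(x-\tfrac\pi2e_1).
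\]
Step 2 therefore takes one gradient query to compute the phase and one to erase the answer. The other steps make no queries.

For the analysis, let $y\sim q$ and let $z$ be uniform and independent of $y$. The point $x=y+2\pi z/3$ again has law $q$, because $V$ is invariant under these shifts. We write $\|\cdot\|$ for the $L^2$ norm of a random variable and put
\[
F_\omega=2\operatorname{Re}\bigl(c_\omega e^{i\omega\cdot y}\zeta^{\omega\cdot z}\bigr),\qquad
F=\sum_\omega F_\omega=f(x),\qquad
\Pi_t=\sum_{J\subset S,\ |J|<n}t^{|J|}\prod_{\omega\in J}F_\omega .
\]
The following estimate holds for both real and imaginary $t$. It is proved in Appendix~\ref{app:expansion}.

\begin{lem}[Product expansion]\label{lem:expansion}
For $E\in\mathscr P_S$ and $t\in\mathbb C$ with $|t|=\frac12$,
\[
\bigl\|e^{tF-t^2\sigma^2/2}-\Pi_t\bigr\|\le e^{\sigma^2/8}\,\delta_m,\qquad\text{where }\delta_m=O(\sqrt m\,D^{-1/6}).
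\]
\end{lem}

\begin{prop}\label{prop:upper}
For every $E\in\mathscr P_S$, the output law of Algorithm~\ref{alg:main} is within $4\delta_m$ of $p_E$ in total variation. Moreover, $\int e^fq=(1+O(\delta_m))e^{\sigma^2/2}$.
\end{prop}

\begin{proof}
For fixed $y$, the product $\prod_{\omega\in J}F_\omega$ is a linear combination of characters $\zeta^{k\cdot z}$ with $k=\sum_{\omega\in J}\pm\omega$. If $|J|<n$, then $U$ multiplies it by $(-i)^{|J|}$. Hence
\[
U\,\Pi_{i/2}=\Pi_{1/2}.
\]
Set $\psi=Ue^{iF/2}$ and $\varphi=e^{F/2-\sigma^2/4}$. Lemma~\ref{lem:expansion} at $t=i/2$ and at $t=1/2$ shows that both are within $\delta_m$ of $e^{-\sigma^2/8}\Pi_{1/2}$. Thus $\|\psi-\varphi\|\le2\delta_m$. Since $\|\psi\|=1$, we obtain $|\,\|\varphi\|-1|\le2\delta_m$, which is the second claim. We also obtain $\|\psi-\varphi/\|\varphi\|\|\le4\delta_m$.

The pair $(y,z)$ produced by the algorithm has density $|\psi|^2$ with respect to $q\otimes\mathrm{Unif}$. Under the density $\varphi^2/\|\varphi\|^2$, the point $x$ has law proportional to $e^fq$, which is $p_E$. By Cauchy--Schwarz, the total variation distance between the squared moduli of two unit vectors is at most the distance between the vectors.
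\end{proof}

\subsection{Constant-query sampling at large barrier amplitude}\label{sec:F}

We now define the class of Theorem~\ref{thm:max}. Put
\[
B=\log\alpha,\quad b=\lfloor\log_2\alpha\rfloor-10,\quad r=5b,\quad N=2^r,\quad \lambda=\frac{B-1}{2^{b/2}-2^{-b/2}} .
\]
Then $b\ge10$ and $r+1\le d$. For $(\iota,z)\in\{0,1\}\times\{0,1\}^r$, the cell $C_{\iota,z}$ consists of the points whose first $r+1$ coordinates lie in $\pi(\iota,z)+[0,\pi)^{r+1}$.

Let $\nu=\pi/(8d)$. Choose $\theta:\R\to[0,1]$ that vanishes outside $[\nu,\pi-\nu]$, equals $1$ on $[2\nu,\pi-2\nu]$, and satisfies $|\theta^{(j)}|\le(j!)^s(C_sd)^j$. It is obtained by rescaling a fixed $s$-Gevrey step, such as the one in \cite[Appendix~B]{source}. Let $\chi_{\iota,z}$ be the translate of $\prod_{j\le r+1}\theta(x_j)$ to $C_{\iota,z}$. It equals $1$ on a fraction $(1-\frac1{2d})^{r+1}\ge\frac12$ of the cell.

\begin{defn}
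For $h:\F_2^r\to\R$ let $\hat h(z)=N^{-1/2}\sum_y(-1)^{y\cdot z}h(y)$, and set
\[
E_h=-\sum_z\bigl(\lambda\hat h(z)\chi_{0,z}+h(z)\chi_{1,z}\bigr),\qquad
\mathscr F_\alpha=\{E_h:\ \|h\|_\infty\le1,\ \osc E_h\le B\}.
\]
We call $\lambda\hat h(z)$ and $h(z)$ the depths of the cells $C_{0,z}$ and $C_{1,z}$.
\end{defn}

The class is symmetric and convex. Since $E_h$ vanishes on cell boundaries, all depths are at most $B$ in absolute value. Therefore $|\partial^aE_h|\le B(a!)^s(C_sd)^{\|a\|_1}$, and $\mathscr F_\alpha\subset\mathscr W^s(\alpha,\frac12,\rho)$ with $1/\rho=2C_sdB$.

\begin{prop}\label{prop:upperF}
Every member of $\mathscr F_\alpha$ can be sampled with error $\eps$ using $O(\log\frac1\eps)$ gradient queries and $\poly(d,\log\frac1\eps)$ gates.
\end{prop}

\begin{proof}
One gradient query, at a fixed point on the slope of a cell, returns the depth of that cell times a known nonzero vector. Two queries thus prepare
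\[
N^{-1/2}\sum_y\ket y\bigl(h(y)\ket0+\sqrt{1-h(y)^2}\,\ket1\bigr).
\]
Hadamard gates on the first register and a measurement then give $(z,0)$ with probability $\hat h(z)^2/N$.

A round of the sampler begins with a fair coin. On heads it proposes a uniform point of $\T^d$. On tails it runs the circuit above, proposes a uniform point of $C_{0,z}$ if the outcome is $(z,0)$, and fails otherwise. Relative to the uniform law, the proposal has sub-probability density
\[
\kappa=\tfrac12+\hat h(z)^2\ \text{ on }C_{0,z},\qquad \kappa=\tfrac12\ \text{ on }C_{1,z}.
\]

We claim that $e^{-E_h}\le2^{13}\kappa$. This is clear on cells of depth at most $2$. Any other cell has depth $u=\lambda\hat h(z)\in[2,B]$. The function $e^u/u^2$ increases on this interval, and $\lambda^2\le4B^22^{-b}\le2^{13}B^2/\alpha$. Hence
\[
e^u\le\alpha u^2/B^2\le2^{13}\hat h(z)^2 ,
\]
which proves the claim.

A third query reads the depth of the proposed cell. This determines both $E_h$ and $\kappa$ at the proposed point, and we accept with probability $e^{-E_h}/(2^{13}\kappa)$. An accepted point has law $p_{E_h}$. On half of the torus $e^{-E_h}\ge1/e$, so a round accepts with probability at least $2^{-14}/e$. Thus $O(\log\frac1\eps)$ rounds suffice.
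\end{proof}

\section{Lower Bounds for Classical Gibbs Sampling}\label{sec:lower}

In both classes a Gibbs sample falls in a deep well with high probability. We show that a classical algorithm with few queries cannot name any deep well.

\subsection{Searching a Gaussian landscape with linear queries}

Let $G=\frac{2\pi}3\F_3^d\subset\T^d$ be the set of minima of $V$. Write $[x]$ for a point of $G$ nearest to $x$.

\begin{lem}[Search bound]\label{lem:search}
Let $u\ge1$ and $8d^2T\le\sqrt D$. If an algorithm makes $T-1$ linear queries to $E_g$ and outputs $X\in G$, then
\[
\Pb\bigl(\langle g,v_X\rangle\ge u\bigr)\le3^de^{-2d}+24\,dT\,e^{-(u-1)^2/2}.
\]
\end{lem}

\begin{proof}
Fix the random seed. Since $V$ is known, a query reveals one inner product of $g$ with a chosen vector. Append $v_X$ as a last query. By Gram--Schmidt we may assume that the query vectors $a_1,\dots,a_T$ are orthonormal, replacing a redundant query by a new direction. Let $P_j$ be the projection onto the span of $a_1,\dots,a_j$. It is determined by the first $j-1$ answers. Given these answers, $(1-P_{j-1})g$ is a standard Gaussian vector on the range of $1-P_{j-1}$.

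Say that $x\in G$ is \emph{exposed at step $j$} if
\[
\|P_{j-1}v_x\|^2\le\frac1{4d}<\|P_jv_x\|^2 .
\]
This event is determined by the first $j-1$ answers. A point is exposed at most once, and the output $X$ is always exposed.

\emph{Step 1 (few points are exposed).} Suppose that $8dT$ exposed points share their first coordinate. By (S2), their vectors $v_x$ have pairwise inner products at most $d/\sqrt D$ in absolute value. Their Gram matrix then has norm at most $1+8d^2T/\sqrt D\le2$. Summing over these points gives
\[
2T<\sum_x\|P_Tv_x\|^2=\operatorname{tr}\Bigl(P_T\sum_xv_xv_x^{\top}\Bigr)\le2T,
\]
a contradiction. There are three possible first coordinates, so fewer than $24dT$ points are exposed in any run.

\emph{Step 2 (unexposed points look typical).} Let $\mu_j(x)=\langle P_jg,v_x\rangle$. For each fixed $x$, the sequence
\[
\exp\bigl(4d\,\mu_j(x)-8d^2\|P_jv_x\|^2\bigr),\qquad j=0,\dots,T,
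\]
is a positive martingale starting at $1$. It is at least $e^{2d}$ whenever $\mu_j(x)\ge1$ and $\|P_jv_x\|^2\le\frac1{4d}$. By the maximal inequality and a union bound, this occurs for some $j$ and some $x\in G$ with probability at most $3^de^{-2d}$.

\emph{Step 3 (each exposure is one trial).} Let $\mathcal E_{j,x}$ be the event that $x$ is exposed at step $j$ and $\mu_{j-1}(x)<1$. It is determined by the first $j-1$ answers. Given these answers, $\langle g,v_x\rangle$ is Gaussian with mean $\mu_{j-1}(x)$ and variance at most $1$. Hence
\[
\sum_{j,x}\Pb\bigl(\mathcal E_{j,x},\ \langle g,v_x\rangle\ge u\bigr)\le e^{-(u-1)^2/2}\sum_{j,x}\Pb(\mathcal E_{j,x})\le24\,dT\,e^{-(u-1)^2/2}.
\]
Outside the event of Step 2, the inequality $\langle g,v_X\rangle\ge u$ implies one of the events on the left.
\end{proof}

The Gibbs state, on the other hand, concentrates on wells where $\langle g,v_x\rangle$ is close to $\tau$. The following form of this fact is proved in Appendix~\ref{app:mass}.

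\begin{lem}[Mass of the deep wells]\label{lem:mass}
With probability $1-e^{-\Omega(m)}$ we have $E_g\in\mathscr P_S$. The set $A_g=\{x\in\T^d:\langle g,v_{[x]}\rangle\ge0.9\,\tau\}$ satisfies $\Ex_g\,p_{E_g}(A_g)\ge1-e^{-\Omega(m)}$.
\end{lem}

\subsection{The hard instances at large barrier amplitude}

For $\mathscr F_\alpha$ we need an unpredictable set of wells whose Fourier transform is flat. We take the graph of a vectorial Maiorana--McFarland function and, as in \cite{GS}, hide its coordinates by a random linear map.

\begin{prop}\label{prop:lowerF}
A classical algorithm that samples every member of $\mathscr F_\alpha$ with error at most $\frac12$ makes at least $2^{-15}\alpha$ local queries.
\end{prop}

\begin{proof}
\emph{Step 1 (the instances).} Let $K$ be the field with $2^{2b}$ elements. Identify $\F_2^r$ with $K\times K\times\F_2^b$, using a self-dual basis, so that the dot product on $K$ is $\Tr(xy)$. Fix a linear surjection $\Lambda:K\to\F_2^b$. For each nonzero $v\in\F_2^b$ there is a nonzero $\ell_v\in K$ with $v\cdot\Lambda(x)=\Tr(\ell_vx)$ for all $x$. Draw a function $R:K\to\F_2^b$ and a matrix $M\in\mathrm{GL}_r(\F_2)$ uniformly and independently. Set
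\[
A=M\{(x_1,x_2,\Lambda(x_1x_2)+R(x_2)):x_1,x_2\in K\},
\]
\[
h(0)=0,\qquad h(y)=2^{-2b}\sum_{z\in A}(-1)^{y\cdot z}\quad(y\ne0).
\]
Write $M^\top y=(y_1,y_2,v)$. If $v=0$, then $h(y)=0$. Otherwise the sum over $x_1$ forces $x_2=y_1/\ell_v$, and
\begin{equation}\label{eq:sign}
h(y)=(-1)^{\Tr(y_2t)+v\cdot R(t)},\qquad t=y_1/\ell_v .
\end{equation}
Fourier inversion gives $\hat h=2^{b/2}(1_A-2^{-b})$. So the cells $C_{0,z}$ with $z\in A$ have depth $B-1$, and all other depths lie in $[-1,1]$. In particular $E_h\in\mathscr F_\alpha$.

The deep cells contribute at least $2^{-b}\cdot\frac14\cdot\alpha/e\ge256/e$ to the uniform average of $e^{-E_h}$. The other cells contribute at most $e$. The deep cells therefore have Gibbs mass above $0.97$.

\emph{Step 2 (reduction to discrete queries).} Near any point, $p_{E_h}$ is determined by $Z$ and the depth of one cell. That depth is given by a membership query ``$z\in A$?'' or by a sign query $h(y)$. The size of $A$ and the number of zeros of $h$ are the same for all instances, and $\sum_yh(y)=\sqrt N\,\hat h(0)$. Hence $Z$ is determined by whether $0\in A$.

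Consider a sampler with $T$ local queries. We simulate it with at most $T'=T+2$ discrete queries, the two extra ones testing $0$ and the cell of the output. If the output lies in a deep cell, then some membership query is answered yes. We may assume that no query is repeated and that $h(0)$ is never queried.

\emph{Step 3 (coupling).} Give a membership query $z$ the label $x_2$, where $M^{-1}z=(x_1,x_2,x_3)$. Give a sign query the label $t$ of \eqref{eq:sign}, which is undefined if $v=0$. Call a transcript \emph{clean} if its labels are defined and distinct.

In the \emph{ideal run}, all answers are independent of each other and of $M$: signs are uniform, and membership holds with probability $2^{-b}$. Fix $M$ and the seed. A clean transcript has the same probability in the real and ideal runs, because each real answer depends on the value of $R$ at a different label. So the real probability of a yes is at most the ideal probability of a yes or an unclean transcript.

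In the ideal run the queries are independent of $M$. A given sign query has an undefined label with probability at most $2^{-b}$. Now take two distinct queries, listing the membership query $0$ first if it is one of them, and consider their images under $M^{-1}$ or $M^\top$. Given the first image, the second is uniform on a set of at least $N/2-1$ vectors. Indeed, apart from being nonzero, it only has to differ from the first image (for queries of the same type) or to have a prescribed dot product with it (for different types). At most $2^{-2b}N$ vectors carry a given label. The two labels therefore agree with probability at most $3\cdot2^{-2b}$.

Altogether, the output lies in a deep cell with probability at most
\[
2T'2^{-b}+\tfrac32T'^{\,2}\,2^{-2b},
\]
which is below $0.28$ when $T'\le2^b/8$. Some instance then has error above $0.97-0.28>\frac12$. Hence $T>2^b/8-2\ge2^{-14}\alpha-2\ge2^{-15}\alpha$.
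\end{proof}

\section{Quantum--Classical Separation}\label{sec:sep}

\subsection{Proof of the separation theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Proposition~\ref{prop:upper}, since $\delta_m=e^{-\Omega(m)}$ and $m=\Theta(\sqrt d)$.

For (ii), round the output of the classical algorithm to $G$. Apply Lemma~\ref{lem:search} with $T=\lfloor e^{m/5}\rfloor+1$ and $u=0.9\tau$. Its hypothesis holds for large $d$, because $\sqrt D>e^{m/2}$. Since $(u-1)^2/2=0.2025\,m-O(\sqrt m)$, we obtain $\Ex_g\,\hat p_g(A_g)\le e^{-\Omega(m)}$. Now use
\[
\TV(\hat p_g,p_{E_g})\ge p_{E_g}(A_g)-\hat p_g(A_g)
\]
and Lemma~\ref{lem:mass}. The statements on spectra are Lemmas~\ref{lem:random} and~\ref{lem:bch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
The class and its regularity are given in Section~\ref{sec:F}. The two bounds are Propositions~\ref{prop:upperF} and~\ref{prop:lowerF}.
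\end{proof}

\subsection{The quadratic limit for minimization}

The classical algorithm simulates the quantum algorithm on the posterior mean of the potential and queries the points that this simulation queries. Either the answers carry information about the minimizer, or the simulated output is already good. Convexity ensures that posterior means are valid instances.

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Choose a grid $\mathcal N\subset\T^d$ such that rounding to it changes any $E\in\mathscr K$ by at most $\eta/8$, with $\log|\mathcal N|=O(d\log(2+L/\eta))$. Let $\pi_E$ be the law of the rounded quantum output on input $E$. Its expected energy is at most $\min E+\eps+\eta/8$.

\emph{Step 1 (hybrid argument).} Let $\mu_E$ be the law of the query point in the run on $E$, measured just before a uniformly chosen query. Replace the $Q$ oracle calls for $E$ by those for $E'$ one at a time, starting from the last. The triangle inequality and Cauchy--Schwarz give
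\begin{equation}\label{eq:hybrid}
\TV(\pi_E,\pi_{E'})^2\le Q^2\sum_y\mu_E(y)\,\|\phi(E,y)-\phi(E',y)\|^2 .
\end{equation}

\emph{Step 2 (reduction to a prior).} Put $\delta=\eta/(8Q\Delta)$ and $T=1+\lfloor32Q^2\Delta^2\eta^{-2}\log|\mathcal N|\rfloor$. Consider deterministic algorithms that make at most $T$ queries, round each answer to a fixed finite $\delta$-net of the unit ball, and output a point of $\mathcal N$. There are finitely many of them, and their errors lie in $[0,\Delta]$. By the minimax theorem, it suffices to achieve average error $\eps+\eta$ under each finitely supported prior on $\mathscr K$ by a mixture of such algorithms.

Fix such a prior, draw $E$ from it, and let $X^*$ minimize $E$ over $\mathcal N$. Let $H_t$ be the transcript of the first $t$ queries and rounded answers. Define
\[
\bar E_t=\Ex[E\mid H_t],\qquad E_t^*=\Ex[E\mid H_t,X^*].
\]
Both belong to $\mathscr K$ by convexity. The algorithm draws query $t+1$ from $\mu_{\bar E_t}$. At the end it picks $t$ uniformly from $\{0,\dots,T-1\}$ and outputs $X\sim\pi_{\bar E_t}$. Computing these two laws takes no queries.

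\emph{Step 3 (information gained).} Let $P_y$ be the law of the rounded answer at $y$ given $H_t$, and let $P_y^*$ be its law given $(H_t,X^*)$. Since $\phi$ is affine and bounded by $1$, Pinsker's inequality gives
\[
\|\phi(E_t^*,y)-\phi(\bar E_t,y)\|^2\le\bigl(2\,\TV(P_y^*,P_y)+2\delta\bigr)^2\le4\,\KL(P_y^*\|P_y)+8\delta^2 .
\]
The expectation of $\sum_y\mu_{\bar E_t}(y)\KL(P_y^*\|P_y)$ is the mutual information $I(X^*;H_{t+1}\mid H_t)$. By the chain rule, these quantities sum over $t$ to at most $\log|\mathcal N|$. Averaging \eqref{eq:hybrid} over $t$ yields
\[
\Ex\,\TV(\pi_{\bar E_t},\pi_{E_t^*})\le Q\sqrt{4T^{-1}\log|\mathcal N|+8\delta^2}\le\frac\eta{2\Delta}.
\]

\emph{Step 4 (error of the output).} Given $t$ and $H_t$, the output $X$ is independent of $E$. Conditioning on $(t,H_t,X^*)$ therefore gives
\[
\Ex[E(X)-E(X^*)]=\Ex[E_t^*(X)-E_t^*(X^*)]\le\Ex[E_t^*(X)-\min E_t^*].
\]
If $X$ were drawn from $\pi_{E_t^*}$, the last expression would be at most $\eps+\eta/8$. By Step 3, drawing it from $\pi_{\bar E_t}$ adds at most $\eta/2$. Finally, $E(X^*)\le\min E+\eta/8$, so the total error is below $\eps+\eta$.
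\end{proof}

\appendix

\section{Details of the Upper Bounds}

\subsection{Admissible spectra}

\begin{lem}[Random spectra]\label{lem:random}
Draw $D$ elements independently and uniformly from $\{1\}\times\F_3^{d-1}$. With probability $1-e^{-\Omega(d)}$ they are distinct and form an admissible set.
\end{lem}

\begin{proof}
There are at most $(2D+1)^{4n}\le3^{440m(m+1)}$ nontrivial combinations of at most $4n$ of the draws. Each vanishes with probability at most $3^{1-d}$. Since $d\ge500m^2$, a union bound gives (S1), and with it distinctness. For fixed $z$ as in (S2), the terms $\zeta^{\omega\cdot z}$ are independent uniform cube roots of unity. By Hoeffding's inequality, (S2) fails at $z$ with probability at most $4e^{-d^2/4}$. There are fewer than $3^d$ choices of $z$.
\end{proof}

The explicit spectrum is the set of columns of a BCH parity-check matrix. The rank formula below is the first step of the Peterson--Gorenstein--Zierler decoder \cite{MS}.

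\begin{lem}[An explicit spectrum]\label{lem:bch}
For large $d$ there is an explicit admissible $S$ for which $U$ can be implemented with $\poly(d)$ gates.
\end{lem}

\begin{proof}
For $t\in\F_D$, form the string $(1,t,t^2,t^4,t^5,t^7,\dots)$. The first entry is a single symbol of $\F_3$. The others are the powers of $t$ with exponent prime to $3$, each written as $m$ symbols in a fixed basis. Let $\omega_t$ consist of the first $d$ symbols, and let $S=\{\omega_t:t\in\F_D\}$. Since $1+4nm\le d$, each listed power with exponent below $4n$ appears in full.

Let $k=\sum_ta_t\omega_t$ with $a_t\in\F_3$. The power sums $s_j=\sum_ta_tt^j$ for $0\le j<4n$ (with $0^0=1$) can be computed from $k$. They are read off directly when $j=0$ or $3\nmid j$, and $s_{3j}=s_j^3$ gives the rest. If $k=0$ and at most $4n$ of the $a_t$ are nonzero, then the Vandermonde determinant forces $a=0$. This proves (S1).

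For $z\ne0$ with $z_1=0$, we have $\omega_t\cdot z=\Tr P(t)$ for a nonzero polynomial $P\in\F_D[t]$ whose exponents are prime to $3$ and at most $d$. Weil's bound \cite[Theorem~5.38]{LN} states that $|\sum_t\zeta^{\Tr P(t)}|\le(\deg P-1)\sqrt D$ when $3\nmid\deg P$. This proves (S2).

For any $k\in\F_3^d$, compute the $s_j$ by the same rule and let $w(k)$ be the rank of the Hankel matrix $(s_{i+j})_{0\le i,j<n}$. Suppose that $k=\sum_{t\in J}a_t\omega_t$ with $a_t=\pm1$ and $|J|\le n$. The Hankel matrix then equals $C\operatorname{diag}(a)C^\top$, where $C=(t^i)_{0\le i<n,\,t\in J}$ has full column rank. Hence $w(k)=|J|$. To apply $U$, take the Fourier transform of each qutrit, compute $w$ by Gaussian elimination, apply the phase, uncompute, and transform back.
\end{proof}

\subsection{Proof of the product expansion}\label{app:expansion}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
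Define $F'_\omega$, $F'$ and $\Pi'_t$ by replacing the values $\omega\cdot z$, $\omega\in S$, with independent uniform elements of $\F_3$. Given $y$, the $F'_\omega$ are independent and centered. They satisfy $|F'_\omega|\le2|c_\omega|$ and have variance $\sigma_\omega^2=2|c_\omega|^2$, whatever the value of $y$. By (S1), a polynomial of degree at most $4n$ has the same expectation in the $F_\omega$ as in the $F'_\omega$.

\emph{Step 1 (the independent case).} Fix $y$ and put $X_\omega=e^{tF'_\omega-t^2\sigma_\omega^2/2}$ and $Y_\omega=1+tF'_\omega$. Then
\[
X_\omega-Y_\omega=\tfrac{t^2}2\bigl(F_\omega'^{\,2}-\sigma_\omega^2\bigr)+O(|c_\omega|^3),
\]
and the first term on the right is centered and of size $O(|c_\omega|^2)$. So each of $\Ex|X_\omega|^2$, $\Ex X_\omega\overline{Y_\omega}$ and $\Ex|Y_\omega|^2$ equals $\exp(\sigma_\omega^2/4+O(|c_\omega|^3))$. Also $\sum_\omega|c_\omega|^3\le mD^{-1/3}$. Expanding the square and using independence gives
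\[
\Bigl\|\prod_\omega X_\omega-\prod_\omega Y_\omega\Bigr\|^2=e^{\sigma^2/4}\,O(mD^{-1/3}).
\]
The products $\prod_{\omega\in J}F'_\omega$ are orthogonal for distinct $J$, so
\[
\Bigl\|\prod_\omega Y_\omega-\Pi'_t\Bigr\|^2\le\sum_{j\ge n}\frac{(m/4)^j}{j!}\le e^{-n}.
\]
These two bounds prove the lemma for $F'$ and $\Pi'_t$.

\emph{Step 2 (Taylor truncation).} Hoeffding's lemma gives $\Ex e^{uF'}\le e^{u^2m}$ for real $u$. Taking $u^2=2n/m$, we get
\[
\Ex F^{4n}=\Ex F'^{\,4n}\le(4n)!\,u^{-4n}\,\Ex\cosh(uF')\le(8enm)^{2n}.
\]
Moreover, $\Ex e^{2|F'|}\le2e^{4m}$, and $\Ex e^{2|F|}\le e^{2m}$ by Definition~\ref{def:class}. Let $\mathcal T(u)=\sum_{j<n}u^j/j!$, so that $|e^u-\mathcal T(u)|\le|u|^ne^{|u|}/n!$ for complex $u$. For $\Phi\in\{F,F'\}$, Cauchy--Schwarz and $n!\ge(n/e)^n$ give
\begin{equation}\label{eq:taylor}
\|e^{t\Phi}-\mathcal T(t\Phi)\|^2\le\frac{\bigl(\Ex(\Phi/2)^{4n}\;\Ex e^{2|\Phi|}\bigr)^{1/2}}{(n!)^2}\le\sqrt2\,e^{2m}\Bigl(\frac{2e^3m}n\Bigr)^n\le\sqrt2\,e^{2m-n}.
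\end{equation}
The last step uses $n=110m\ge2e^4m$.

\emph{Step 3 (transfer).} The squared modulus of $e^{-t^2\sigma^2/2}\mathcal T(tF)-\Pi_t$ is a polynomial of degree less than $2n$ in the $F_\omega$. Therefore
\[
\bigl\|e^{-t^2\sigma^2/2}\mathcal T(tF)-\Pi_t\bigr\|=\bigl\|e^{-t^2\sigma^2/2}\mathcal T(tF')-\Pi'_t\bigr\| .
\]
By \eqref{eq:taylor} and $|e^{-t^2\sigma^2/2}|\le e^{\sigma^2/8}$, replacing $\mathcal T$ by the exponential changes each side by $e^{\sigma^2/8}O(e^{-54m})$. Step 1 now completes the proof.
\end{proof}

\section{Details of the Lower Bounds}\label{app:mass}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
\emph{Step 1 (membership).} In \eqref{eq:gauss} we have $c_\omega=\tau(g_\omega-ig'_\omega)/(2\sqrt D)$, where $g_\omega$ and $g'_\omega$ are the two coordinates of $g$ indexed by $\omega$. Hence $\sigma^2=\tau^2\|g\|^2/(2D)$. By Chebyshev's inequality, $|\sigma^2-\tau^2|\le1$ except with probability $\tau^4/D$. By Gaussian tails, $\max_\omega|c_\omega|\le D^{-1/3}$ except with probability $e^{-\Omega(m)}$. Finally, $\Ex_g\int e^{2|f|}q\le2e^{2\tau^2}=2e^m$, so the third condition of Definition~\ref{def:class} fails with probability at most $2e^{-m}$.

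Let $\mathcal G$ be the event that all three bounds hold. On $\mathcal G$ we have $E_g\in\mathscr P_S$, and Proposition~\ref{prop:upper} gives $\int e^fq\ge\frac12e^{\tau^2/2}$ for large $d$.

\emph{Step 2 (tilting).} For fixed $x$, weighting the law of $g$ by $e^{f(x)-\tau^2/2}$ shifts its mean to $\tau v_x$. With $\gamma$ a standard normal variable, it follows that
\[
\Ex_g\bigl[1_{\mathcal G}\,p_{E_g}(\T^d\setminus A_g)\bigr]\le2\int q(x)\,\Pb\bigl(\gamma+\tau\langle v_x,v_{[x]}\rangle<0.9\,\tau\bigr)\,dx .
\]
If $\|x-[x]\|_\infty\le\frac1{4d}$, then $|\omega\cdot(x-[x])|\le\frac14$ for all $\omega\in S$, and so $\langle v_x,v_{[x]}\rangle\ge\cos\frac14>0.96$. For such $x$ the probability in the integrand is at most $e^{-(0.06\tau)^2/2}=e^{-\Omega(m)}$.

It remains to bound the $q$-mass of the other points. Under $q$, each coordinate $u$ of $x-[x]$ has density proportional to $e^{-d^3(1-\cos3u)}$ on $[-\frac\pi3,\frac\pi3]$. On this interval $u^2\le1-\cos3u\le\frac92u^2$. Thus $|u|>\frac1{4d}$ has probability $O(d^{3/2}e^{-d/16})$. A union bound over the $d$ coordinates completes the proof.
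\end{proof}

\end{document}
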